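# How Large Must the Barrier Degree Be in Large Neighborhood Self-Regular IPMs for LO?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salahi and Terlaky studied predictor-corrector interior point methods (IPMs) for linear optimization (LO) whose neighborhood comes from a self-regular (SR) proximity of barrier degree $1+\log n$, while the search directions have a possibly smaller degree $q$. Their iteration bound is $\mathcal O(ne^{-q/2}\log n\log\frac n\epsilon)$. We ask what the true dependence on $q$ is. Consider feasible methods that keep their iterates in this neighborhood, with its parameter $\tau\ge2$ fixed, and use its SR directions of degree at most $q$. Targets and step sizes are arbitrary, with the same step size in the primal and the dual. For large $n$ and $1\le q\le\frac12\log n-2\log\log n-1$, we prove that the best such method needs $\Theta(ne^{-q}/q)$ steps to halve the duality gap, in the worst case over problems and starting points in the neighborhood. Hence, for a bound of $\mathcal O(\sqrt n\log n)$ steps, the degree $\frac12\log n-2\log\log n$ is necessary and sufficient up to an additive constant. The upper bound comes from a new step size rule for the corrector. When followed by the Mizuno-Todd-Ye method, it reduces the gap from $n$ to $\epsilon\le 1$ in $\mathcal O(ne^{-q}/q+\sqrt n\log\frac n\epsilon)$ steps. In the one-sided infinity neighborhood with a fixed parameter $\gamma\le\frac14$, halving the gap instead takes $\Theta(n/q)$ steps for $1\le q\le n^{1/4}$.

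**Keywords:** Linear Optimization, Predictor-Corrector Method, Self-Regular Proximity Function, Barrier Degree, Large Neighborhood, Lower Bound.

## 1 Introduction

We consider primal-dual IPMs for the LO problem

$$(P)\qquad \min\{c^Tx: Ax=b,\ x\ge0\},$$

where $A$ has $n$ columns and full row rank, and for its dual

$$(D)\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

A feasible triple $(x,y,s)$ with $x,s>0$ is called strictly feasible. All methods in this paper start from such a triple.

In a small neighborhood of the central path, the Mizuno-Todd-Ye (MTY) predictor-corrector method halves the duality gap in $\mathcal O(\sqrt n)$ steps [6]. In a large neighborhood, the standard bound for the classical Newton direction is $\mathcal O(n)$ [13]. The SR directions of Peng, Roos and Terlaky [7] reduce this difference by pushing harder on the small products $x_is_i$. The strength of the push is set by the barrier degree $q$. With a degree of order $\log n$, Peng, Terlaky and Zhao [9] obtained an $\mathcal O(\sqrt n\log n\log\frac n\epsilon)$ predictor-corrector method. Other devices are available too. Ai and Zhang [1] reached $\mathcal O(\sqrt n\log\frac n\epsilon)$ by splitting the Newton direction into two parts, and Jiang, Kyng and Zöcklein [5] recently replaced Newton recentering by a nonlinear fixed-point computation.

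Salahi and Terlaky [11] separated the degree of the direction from that of the neighborhood. They fixed the latter at $1+\log n$, allowed any $1\le q\le1+\log n$ in the direction, and gave the bound $\mathcal O(ne^{-q/2}\log n\log\frac n\epsilon)$. Its power of $n$ falls to $\frac12$ only when $q\sim\log n$. This raises the question that we answer here: *how many steps does a given barrier degree really require in this neighborhood, if targets and step sizes are chosen as well as possible?*

The lower bounds known to us do not address this question. Todd and Ye [12] showed that long-step methods can need $\Omega(n^{1/3})$ steps to reduce the gap by a constant factor. The redundant Klee-Minty cubes of [3] force $\sqrt n$ steps up to logarithmic factors. The exponential bound of [2] needs data of exponential bit size and a correspondingly large gap reduction. None of these results distinguishes between barrier degrees.

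We show that the worst-case number of steps needed to halve the gap is $\Theta(ne^{-q}/q)$, for large $n$ and

$$1\le q\le q_n:=\tfrac12\log n-2\log\log n-1 .$$

The worst case is taken over problems and over starting points in the neighborhood of [11]. The methods may use any directions from [11] of degree at most $q$, with a common primal-dual step size, and must keep their iterates in the neighborhood. For $q\ge q_n$, $\mathcal O(\sqrt n\log n)$ steps suffice. So the exponential dependence on $q$ is real, but its rate is twice that of [11], and about half the degree used there is enough.

Both bounds come from the balance between the first-order gain of a product $x_is_i$ and its second-order loss $-\Delta x_i\Delta s_i$. For the upper bound we do not ask the proximity that defines the neighborhood to decrease at every step. We estimate instead how much of each loss survives the later steps. For the lower bound we construct a problem with six equality constraints in which one slack oscillates rapidly, so that the losses keep falling on the same product.

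Section 2 defines the steps and the neighborhoods, and Section 3 collects properties of a single step. Section 4 presents the algorithm and its iteration bound. Section 5 proves the lower bound, and Section 6 lists what remains open.

As to notation, $\|\cdot\|$ is the 2-norm, $\mathbf 1$ is the all-one vector, and logarithms are natural. Products, quotients and powers of vectors are componentwise. We write $w=xs$ and $\mu_g=x^Ts/n$, and a superscript $+$ marks a value after one step. A number $\gamma\in(0,\frac14]$ is fixed throughout. Constants in asymptotic notation, and the meaning of "large $n$", depend on $\gamma$ only.

## 2 Self-Regular Steps and Neighborhoods

At a strictly feasible point, every $r\in R^n$ determines a unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=r. \tag{1}$$

The SR direction of degree $q$ with target $\mu\ge0$ used in [11] corresponds to

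$$r=\mu^{\frac{q+1}2}w^{\frac{1-q}2}-w. \tag{2}$$

This is the classical Newton direction if $q=1$, and the affine scaling direction if $\mu=0$. We absorb the step size into $r$, and we also allow several directions to be combined.

**Definition 2.1** *A $q$-step is a move from a strictly feasible $(x,y,s)$ to a strictly feasible $(x+\Delta x,y+\Delta y,s+\Delta s)$, where (1) holds with*

$$r=f(w)-\beta w,\qquad f(u)=\sum_j a_ju^{\frac{1-q_j}2}.$$

*Here $\beta\ge0$, the sum is finite, $a_j\ge0$, and $1\le q_j\le q$.*

All these parameters may change from step to step and may depend on the problem in any way.

For $0<p<\infty$ let $\mathcal N_p(\gamma)$ be the set of strictly feasible points with

$$\sum_{i=1}^n\Big(\frac{w_i}{\mu_g}\Big)^{-p/2}\le n\gamma^{-p/2}. \tag{3}$$

Let $\mathcal N_\infty(\gamma)$ be the one-sided infinity neighborhood, given by $w\ge\gamma\mu_g\mathbf 1$. It is contained in every $\mathcal N_p(\gamma)$. With the convention $1/\infty=0$, every point of $\mathcal N_p(\gamma)$ satisfies

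$$w_i\ge\gamma n^{-2/p}\mu_g,\qquad i=1,\dots,n. \tag{4}$$

The neighborhood of [11] is defined by $\sum_i(w_i/\mu_g)^{-(\log n)/2}\le n^\tau$ with $\tau\ge2$. It is therefore $\mathcal N_{\log n}(\gamma)$ with $\gamma=e^{2-2\tau}<\frac14$.

**Definition 2.2** *$T(n,p,q)$ is the least $N$ with the following property. For every LO problem with $n$ variables and every starting point in $\mathcal N_p(\gamma)$, some sequence of at most $N$ $q$-steps, with all iterates in $\mathcal N_p(\gamma)$, reduces the duality gap to at most half its initial value.*

We use two known results.

**Proposition 2.3** [10] *If a strictly feasible point exists, then every positive vector is the product $xs$ of exactly one strictly feasible point.*

**Proposition 2.4** [6, 13, 14] *Start the MTY method at a strictly feasible point with $\|w/\mu_g-\mathbf 1\|\le\frac14$. It alternates affine scaling steps and classical centering steps, and maintains $\|w/\mu_g-\mathbf 1\|\le\frac12$. Each pair of steps multiplies the gap by at most $1-0.4/\sqrt n$. Unless an optimal solution is reached in finitely many steps, the gap converges to zero quadratically.*

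The MTY steps are thus $1$-steps, and its iterates lie in every $\mathcal N_p(\gamma)$. A step that reaches an optimal solution can be shortened slightly when a strictly feasible final point is required.

## 3 Properties of a Single Step

For a solution of (1) put $\xi=\Delta x/x$ and $\zeta=\Delta s/s$. Then

$$w^+=w(\mathbf 1+\xi)(\mathbf 1+\zeta)=w+r+\Delta x\Delta s,\qquad \xi+\zeta=\frac rw,\qquad \Delta x^T\Delta s=0. \tag{5}$$

We call $\lambda_i=\max\{-\Delta x_i\Delta s_i,0\}$ the *loss* of coordinate $i$. We shall use the elementary inequality

$$u-\log(1+u)\ge\frac{u^2}{2(1+|u|)},\qquad u>-1, \tag{6}$$

whose right hand side increases with $|u|$.

**Lemma 3.1** *Every solution of (1) satisfies*

$$\sum_iw_i(\xi_i^2+\zeta_i^2)=\sum_i\frac{r_i^2}{w_i},\qquad \sum_i\lambda_i\le\frac14\sum_i\frac{r_i^2}{w_i}. \tag{7}$$

*If the new point is strictly feasible, then for every $i$*

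$$\log\frac{w_i^+}{w_i}\le\frac{r_i}{w_i}-\frac{\zeta_i^2}{2(1+|\zeta_i|)}. \tag{8}$$

**Proof:** The relations (7) are standard. The first follows from (5) because $\sum_iw_i\xi_i\zeta_i=0$. By the same orthogonality, $\sum_i\lambda_i$ is the sum of the positive products $\Delta x_i\Delta s_i$, and $\Delta x_i\Delta s_i\le r_i^2/(4w_i)$. For (8), use $\log(1+\xi_i)\le\xi_i$ and apply (6) to $\zeta_i$. □

In the rest of this section and in Section 4 we assume $n\ge2$ and $1\le q\le\min\{p/2,n\}$. We write

$$k=\frac{q-1}2,\qquad \nu=k+1,\qquad \ell=\frac p2,\qquad \omega=\gamma n^{-1/\ell}.$$

Thus $q=k+\nu$, $\ell\ge\nu$ and $\ell\ge2k$. By scaling $c,y,s$ we may assume $\mu_g=1$, and then (4) reads $w_i\ge\omega$.

Our corrector uses the target that leaves the gap unchanged, an idea from [8, 11]. Let $Q=\frac1n\sum_iw_i^{-k}$ and

$$r=a\,(w^{-k}-Qw),\qquad a>0. \tag{9}$$

This is direction (2) with target $\mu=Q^{-1/\nu}$ and step size $\alpha=aQ$. Since $\sum_ir_i=0$, it preserves $\mu_g=1$. We further define

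$$\sigma^2=\sum_i\frac{(w_i^{-k}-Qw_i)^2}{w_i}=\sum_iw_i^{-q}-nQ^2,\qquad \Psi=\sum_i\psi(w_i),\qquad \Lambda=\frac{\log Q}{k},$$

where $\psi(u)=(u^{-k}-1)/k$. For $k=0$ all such quotients are understood as limits, so that $\psi(u)=-\log u$ and $\Lambda=\Psi/n$. The quantity $\Psi=n(Q-1)/k$ is twice the SR proximity of degree $q$ at $\mu_g$.

**Lemma 3.2** *At a point of $\mathcal N_p(\gamma)$ with $\mu_g=1$ we have*

$$1\le Q\le\gamma^{-k},\qquad 0\le\Lambda\le\log\tfrac1\gamma,\qquad nQ^2\Lambda\le\sigma^2\le n\gamma^{-q},\qquad 0\le\Psi\le\big(1+\log\tfrac1\gamma\big)\frac{n\gamma^{-k}}\nu.$$

*If $\Psi\le\frac1{40}$, then $\|w-\mathbf 1\|\le\frac14$. If $\Psi>\frac1{40}$, then $\Lambda>\frac1{80n}$.*

**Proof:** The power mean of $w$ of order $-k$ is $e^{-\Lambda}$. The mean of order $1$ equals $1$, and the mean of order $-\ell$ is at least $\gamma$. Since $k<q\le\ell$, monotonicity of power means gives the bounds on $\Lambda$ and on $Q=e^{k\Lambda}$, and also

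$$nQ^2e^\Lambda=ne^{q\Lambda}\le\sum_iw_i^{-q}\le n\gamma^{-q}.$$

This proves the bounds on $\sigma^2$. The upper bound on $\Psi$ follows from $\nu(1-\gamma^k)/k\le1+\log\frac1\gamma$.

Next, $\psi(u)\ge-\log u$ and $\sum_i(w_i-1)=0$. So (6) gives

$$\Psi\ge\frac{\|w-\mathbf 1\|^2}{2(1+\|w-\mathbf 1\|)},$$

and the right hand side equals $\frac1{40}$ when $\|w-\mathbf 1\|=\frac14$. Finally, if $\Lambda\le\frac1{80n}$, then $k\Lambda\le1$ and $\Psi=n(e^{k\Lambda}-1)/k\le2n\Lambda\le\frac1{40}$. □

## 4 A Large Neighborhood Algorithm

The algorithm first recenters at a constant gap by steps of degree $q$. It then continues in the small neighborhood by the MTY method.

The corrector maintains a level $h\in[\omega,\gamma]$. The step size is chosen so that the gain $ah^{-k}$ of a single product at this level exceeds the total loss of the step. A lower level permits longer steps, but uses more of the room in (3). Since the starting point may lie on the boundary of the neighborhood, $h$ starts at $\gamma$ and is lowered as room becomes available.

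---

**Algorithm SR-C**

**Input:** parameters $p\le\infty$ and $1\le q\le\min\{p/2,n\}$; an accuracy $\epsilon>0$; a point of $\mathcal N_p(\gamma)$ with $\mu_g=1$.

**Corrector phase.** Set $S=0$. While $\Psi>\frac1{40}$, do the following.

1. If $p=\infty$, set $h=\gamma$. Otherwise set
$$M=\max\Big\{1,\ n\min\Big\{1,\frac{\ell S}{8\gamma^\nu}\Big\}\Big\},\qquad h=\gamma M^{-1/\ell}.$$
2. Set
$$a=\min\Big\{\frac{\sqrt\omega}{8\nu\sigma},\ \frac1{8\nu Q},\ \frac{h^{-k}}{150\,\sigma^2}\Big\}. \tag{10}$$
3. Take the step given by (1) and (9), and replace $S$ by $S+a$.

**Predictor-corrector phase.** Run the MTY method until $x^Ts\le\epsilon$.

---

### 4.1 The Corrector Step

Consider a corrector step that starts in $\mathcal N_p(\gamma)$, and put $E=a^2\sigma^2/4$. From (7), (10) and $w_i\ge\omega$ we obtain

$$|\xi_i|,\ |\zeta_i|,\ \frac{|r_i|}{w_i},\ \alpha\ \le\ \frac1{8\nu},\qquad \sum_i\lambda_i\le E\le\min\Big\{\frac{\omega}{256\nu^2},\ \frac{ah^{-k}}{600}\Big\}. \tag{11}$$

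In particular, the new point is strictly feasible. We also note that

$$\Big(1-\frac1{8\nu}\Big)^{-2\nu}\le\Big(\frac87\Big)^2<2. \tag{12}$$

**Lemma 4.1** *Such a step satisfies $\Psi^+\le\Psi-\frac12a\sigma^2$ and $\Lambda^+\le\Lambda-\dfrac{a\sigma^2}{2nQ}$.*

**Proof:** As in [7], we use the inequality $\psi(\sqrt{u_1u_2})\le\frac12\psi(u_1)+\frac12\psi(u_2)$, with $u_1=w_i(1+\xi_i)^2$ and $u_2=w_i(1+\zeta_i)^2$. The function $u\mapsto\psi(w_i(1+u)^2)$ has derivative $-2w_i^{-k}$ at $0$, and its second derivative is $2qw_i^{-k}(1+u)^{-2\nu}$. By (11) and (12),

$$\psi(w_i^+)-\psi(w_i)\le-w_i^{-k}(\xi_i+\zeta_i)+qw_i^{-k}(\xi_i^2+\zeta_i^2).$$

The linear terms add up to $-\sum_iw_i^{-\nu}r_i=-a\sigma^2$. By (7), the quadratic terms add up to at most $qa^2\sigma^2\max_iw_i^{-\nu}$. This is at most $\frac12a\sigma^2$, because $aw_i^{-\nu}=r_i/w_i+\alpha\le\frac1{4\nu}$ and $q\le2\nu$. This proves the first claim.

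For $k=0$ the second claim is the same as the first. For $k>0$ it follows from $\log Q^+\le\log Q+(Q^+-Q)/Q$. □

In the variables $w_i^\nu$ the step can be compared with the increasing affine map

$$L(u)=(1-\nu\alpha)u+\frac{\nu a}2.$$

**Lemma 4.2** *For each $i$, at least one of the following holds:*

*(a) $(w_i^+)^\nu\ge L(w_i^\nu)$;*

*(b) $(w_i^+)^\nu\ge L(h^\nu)$ and $L(w_i^\nu)-(w_i^+)^\nu\le2\nu(w_i^+)^k\lambda_i$.*

**Proof:** By convexity of $u^\nu$ and the inequality $w_i^+-w_i\ge r_i-\lambda_i$,

$$(w_i^+)^\nu\ge(1-\nu\alpha)w_i^\nu+\nu a-\nu w_i^k\lambda_i. \tag{13}$$

If $w_i\le h$, then $w_i^k\lambda_i\le h^kE\le a/2$, and (a) holds.

Now let $w_i>h$. By (5), (11) and (12) we have $w_i^k\le2(w_i^+)^k$, so (13) gives the second inequality of (b). The function $u\mapsto(1-\nu\alpha)u^\nu-\nu Eu^k$ increases on $[\omega,\infty)$, since $kE<(1-\nu\alpha)\omega$ by (11). Hence (13) also gives

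$$(w_i^+)^\nu\ge(1-\nu\alpha)h^\nu-\nu Eh^k+\nu a\ge L(h^\nu). \qquad\square$$

The next theorem is the main point of the analysis. Its proof transports each loss to the current iterate along the maps $L$, as is done with local errors in the analysis of one-step methods for differential equations [4].

**Theorem 4.3** *All iterates of the corrector phase belong to $\mathcal N_p(\gamma)$.*

**Proof:** Assume that the iterates with products $w^{(0)},\dots,w^{(N-1)}$ belong to $\mathcal N_p(\gamma)$. We prove the same for $w^{(N)}$. A subscript $j$ on $a,\alpha,h,M,E,L$ refers to the step from $w^{(j)}$ to $w^{(j+1)}$. By Lemma 3.2, $\alpha_j\le\gamma^{-k}a_j$.

If $p=\infty$, then $h=\gamma\le w_i$. Both cases of Lemma 4.2 then give

$$(w_i^+)^\nu\ge L(\gamma^\nu)\ge\gamma^\nu+\nu a\big(\tfrac12-\gamma\big)\ge\gamma^\nu,$$

as required.

Now let $p<\infty$. Let $j_0\ge0$ be the smallest index with $\nu\sum_{j=j_0}^{N-1}\alpha_j\le\frac14$. By (11), $j_0<N$. For $j_0\le j\le N$ put

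$$d_j=a_j+\dots+a_{N-1},\qquad G_j=L_{N-1}\circ\dots\circ L_j,$$

with $d_N=0$ and $G_N$ the identity. Then $G_j(u)=\rho_ju+g_j$, where

$$1\ge\rho_j\ge1-\nu(\alpha_j+\dots+\alpha_{N-1})\ge\tfrac34,\qquad g_j\ge\tfrac38\nu d_j.$$

In particular $1-\rho_j\le\nu\gamma^{-k}d_j$. Since $\gamma\le\frac14$, it follows that

$$G_j(u)\ge u+\frac{\nu d_j}8\qquad\text{for }0\le u\le\gamma^\nu. \tag{14}$$

Define

$$V_j=\sum_iG_j\big((w_i^{(j)})^\nu\big)^{-\ell/\nu},\qquad d=d_{j_0},\qquad \kappa=\frac{\ell d}{8\gamma^\nu}.$$

We have to show that $V_N\le n\gamma^{-\ell}$.

*The initial value.* The function $u\mapsto(\rho u^{-\nu/\ell}+g)^{-\ell/\nu}$, with $\rho>0$ and $g\ge0$, has derivative $\rho(\rho+gu^{\nu/\ell})^{-\ell/\nu-1}$. So it is increasing and concave. Apply Jensen's inequality to the numbers $(w_i^{(j_0)})^{-\ell}$, whose average is at most $\gamma^{-\ell}$. Together with (14) and Bernoulli's inequality this gives

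$$V_{j_0}\le nG_{j_0}(\gamma^\nu)^{-\ell/\nu}\le n\gamma^{-\ell}\Big(1+\frac{\nu d}{8\gamma^\nu}\Big)^{-\ell/\nu}\le\frac{n\gamma^{-\ell}}{1+\kappa}. \tag{15}$$

*The increments.* Write $h=h_{N-1}$ and $M=M_{N-1}$. Then $h\le h_j\le\gamma$ for all $j<N$. Fix $j_0\le j<N$ and $i$, and let $U=(w_i^{(j+1)})^\nu$. The $i$-th term of $V_{j+1}-V_j$ is

$$G_{j+1}(U)^{-\ell/\nu}-G_{j+1}\Big(L_j\big((w_i^{(j)})^\nu\big)\Big)^{-\ell/\nu}.$$

In case (a) of Lemma 4.2 it is nonpositive. In case (b), convexity of $G_{j+1}^{-\ell/\nu}$ bounds it by

$$\frac\ell\nu\,\rho_{j+1}G_{j+1}(U)^{-\ell/\nu-1}\cdot2\nu U^{k/\nu}\lambda_i\ \le\ 2\ell\lambda_i\,G_{j+1}(U)^{-(\ell+1)/\nu}.$$

Here we used $\rho_{j+1}U^{k/\nu}\le(\rho_{j+1}U)^{k/\nu}\le G_{j+1}(U)^{k/\nu}$. Moreover, in case (b),

$$G_{j+1}(U)\ge G_j(h_j^\nu)\ge h^\nu+\nu d_j/8$$

by (14). The losses of step $j$ add up to at most $a_jh^{-k}/600$ by (11). Summing over $i$ and $j$, and using $a_j=d_j-d_{j+1}$, we obtain

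$$V_N-V_{j_0}\le\frac{\ell h^{-k}}{300}\sum_{j=j_0}^{N-1}a_j\Big(h^\nu+\frac{\nu d_j}8\Big)^{-\frac{\ell+1}\nu}\le\frac{\ell h^{-k}}{300}\int_0^d\Big(h^\nu+\frac{\nu u}8\Big)^{-\frac{\ell+1}\nu}du.$$

The integral is at most $dh^{-\ell-1}$. It is also at most the integral over $[0,\infty)$, which equals $8h^{k-\ell}/(\ell-k)$. Since $\ell\ge2k$ and $h^{-\ell}=M\gamma^{-\ell}$,

$$V_N-V_{j_0}\le\frac{M\gamma^{-\ell}}{300}\min\Big\{16,\ \frac{\ell d}{h^\nu}\Big\}. \tag{16}$$

*The comparison.* By (15), it suffices to bound the right hand side of (16) by $n\gamma^{-\ell}\kappa/(1+\kappa)$.

If $j_0>0$, then the minimality of $j_0$ and (11) give $\nu\sum_{j=j_0}^{N-1}\alpha_j>\frac18$. So $d\ge\gamma^k/(8\nu)$ and $\kappa\ge\ell/(64\nu\gamma)\ge\frac1{16}$. The required bound follows from $M\le n$ and $\frac{16}{300}<\frac1{17}\le\frac\kappa{1+\kappa}$.

If $j_0=0$, then the value of $S$ that defined $M$ is at most $d$. So either $M\le n\min\{1,\kappa\}$, or $M=1$ and $\ell d/h^\nu=8\kappa$. In both cases (16) is at most $\frac{16}{300}n\gamma^{-\ell}\min\{1,\kappa\}$. This suffices, because $\frac{\kappa}{1+\kappa}\ge\frac12\min\{1,\kappa\}$. □

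### 4.2 The Iteration Bound

**Theorem 4.4** *Let $n\ge2$, $p\le\infty$ and $1\le q\le\min\{p/2,n\}$. From any point of $\mathcal N_p(\gamma)$, the corrector phase reaches a point with the same gap and $\|w/\mu_g-\mathbf 1\|\le\frac14$ after*

$$\mathcal O\Big(\frac{n^{1-(q-1)/p}}q+q\,n^{\frac12+\frac1p}\Big)$$

*steps, all within $\mathcal N_p(\gamma)$. The same bound holds for $T(n,p,q)$.*

**Proof:** By Theorem 4.3, Lemmas 3.2 and 4.1 apply to every step. In particular, $\Psi$ and $\Lambda$ never increase. We classify the steps according to the term that attains the minimum in (10).

*First term.* Since $\sigma\ge Q\sqrt{n\Lambda}$, the step decreases $\Lambda$ by at least $\sqrt{\omega\Lambda/n}/(16\nu)$. So it decreases $\sqrt\Lambda$ by at least $\sqrt{\omega/n}/(32\nu)$. There are $\mathcal O(\nu\sqrt{n/\omega})=\mathcal O(qn^{1/2+1/p})$ such steps.

*Second term.* The step decreases $\Lambda$ by at least $\Lambda/(16\nu)$. Before each step, $\frac1{80n}<\Lambda\le\log\frac1\gamma$. So there are $\mathcal O(q\log n)$ such steps.

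*Third term.* Put $\theta=k/\ell=(q-1)/p\le\frac12$. The step decreases $\Psi$ by at least $h^{-k}/300$. If $p=\infty$ or $M=n$, then $h^{-k}=\gamma^{-k}n^\theta$. By the bound on $\Psi$ in Lemma 3.2, there are $\mathcal O(n^{1-\theta}/q)$ such steps.

It remains to count the steps of the third kind with $p<\infty$ and $M<n$. The quantity $Z=n\ell S/(8\gamma^\nu)$ never decreases. At these steps $Z<n$ and $M=\max\{1,Z\}$. Since $\sigma^2\le n\gamma^{-q}$, we have $a\ge\gamma^\nu M^\theta/(150n)$, so $Z$ grows by at least $\ell M^\theta/1200$. Hence $\mathcal O(1)$ of these steps start with $Z<1$, and at most $1+1200\cdot2^{j(1-\theta)}/\ell$ start with $2^j\le Z<2^{j+1}$. Summing over $1\le 2^j<n$ and using $\ell\ge q$ gives $\mathcal O(\log n+n^{1-\theta}/q)$.

Adding the counts proves the first claim, and Lemma 3.2 gives the bound on $\|w-\mathbf 1\|$ at termination. By Proposition 2.4, another $\mathcal O(\sqrt n)$ steps halve the gap. □

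**Corollary 4.5** *Let $n\ge8$, $q\ge1$ and $0<\epsilon\le1$. Run Algorithm SR-C with $p=\log n$ and degree $\min\{q,\frac12\log n\}$, from any point of $\mathcal N_{\log n}(\gamma)$ with $\mu_g=1$. It reaches $x^Ts\le\epsilon$ after*

$$\mathcal O\Big(\frac{ne^{-q}}q+\sqrt n\log\frac n\epsilon\Big)$$

*steps, and its final phase has the quadratic convergence of Proposition 2.4.*

**Proof:** Apply Theorem 4.4 with $n^{1/p}=e$, and then Proposition 2.4. □

Compared with the bound of [11], the factor $e^{-q/2}\log n$ has become $e^{-q}/q$, and the term that contains it is no longer multiplied by $\log\frac n\epsilon$.

## 5 A Matching Lower Bound

### 5.1 The Problem

Polygonal approximations of a smooth curve were used for lower bounds in [12], and repeated constraints were used in [3]. We combine the two, and add a variable that is pushed in opposite directions by consecutive sides of the polygon.

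Let $n$ be large and $J=\lceil\sqrt n\,\rceil$. For an integer $m\in[n/3,n/2]$, a *block* is the following problem of the form (D), with free variables $t,\eta,z$:

$$\begin{aligned}
\max\ -\eta\quad\text{subject to}\quad s_j&=\eta-10jt+25j^2+4(-1)^jz\ge0, && j=1,\dots,J,\\
s_\pm&=1\pm z\ge0,\\
s_0&=t\ge0 &&(m\text{ copies}).
\end{aligned}$$

We only meet points at which the $m$ copies have the same primal variable $x_0$. The primal constraints then read

$$\sum_{j=1}^Jx_j=1,\qquad mx_0=2\bar t,\qquad x_--x_+=4\sum_{j=1}^J(-1)^jx_j,\qquad\text{where } \bar t:=\sum_{j=1}^J5j\,x_j. \tag{17}$$

The constraint matrix has rank three. A strictly feasible point is obtained by taking $t=1$, $z=0$, $\eta$ large, $x_j=1/J$, and positive $x_0,x_\pm$ that satisfy (17). The common product of the copies is

$$u=x_0t=2t\bar t/m.$$

We call the other $J+2$ products *single*.

**Lemma 5.1** *Let $n$ be large. Consider a strictly feasible point of a block at which $u\le3$ and all single products are at most $1$.*

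*(a) We have $0<t\le5J$ and $|t-\bar t|\le\log n$. Both $t$ and $\bar t$ are within $\log n$ of $\sqrt{mu/2}$.*

*(b) If $t=5i$ for an integer $i$, then $(-1)^iz\ge\frac12$.*

**Proof:** Let $i\in\{1,\dots,J\}$ minimize $|t-5i|$, and put $d=|j-i|$. Since $s_i>0$ and $|z|<1$,

$$s_j>s_j-s_i\ge25d^2-10(j-i)(t-5i)-8. \tag{18}$$

The choice of $i$ gives $(j-i)(t-5i)\le\frac52d$. So for $d\ge2$ we have $s_j\ge20d(d-1)$, and hence $x_j\le1/(20d(d-1))$. It follows that

$$|\bar t-5i|\le5+2\sum_{d=2}^J\frac1{4(d-1)}\le\log n-5$$

for large $n$. If $t>5J$, then $i=J$ and $\bar t\ge4J$, so that $u\ge40J^2/m>3$. Thus $0<t\le5J$, which implies $|t-5i|\le5$ and $|t-\bar t|\le\log n$. The number $\sqrt{mu/2}=\sqrt{t\bar t}$ lies between $t$ and $\bar t$. This proves (a).

If $t=5i$, then (18) gives $s_j\ge17d^2$ for $j\ne i$. So $\sum_{j\ne i}x_j\le\pi^2/51<\frac14$, and (17) yields $(-1)^i(x_--x_+)\ge2$. For even $i$ we get $x_-\ge2$, and therefore $1-z\le\frac12$. For odd $i$ we get $x_+\ge2$, and therefore $1+z\le\frac12$. □

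Let $LO_n$ be the direct product of two blocks, with $m_1$ and $m_2$ copies, where $m_1+m_2=n-2J-4$ and $|m_1-m_2|\le1$. Its matrix is $6\times n$, and its data are integers of size $\mathcal O(n)$. Denote the products of the copies in the two blocks by $u_1$ and $u_2$.

By Proposition 2.3 there is a starting point at which all single products equal $\gamma$, and

$$u_1^0=\gamma,\qquad u_2^0=\gamma+(1-\gamma)\frac n{m_2}.$$

It has $\mu_g=1$ and lies in $\mathcal N_\infty(\gamma)$, hence in every $\mathcal N_p(\gamma)$. For large $n$ we have $1.75\le u_2^0\le2.1$. The copies in each block start with equal primal variables, and the last equation of (1) shows that $q$-steps preserve this.

### 5.2 The Number of Steps

**Theorem 5.2** *Let $n$ be large, $1\le q\le n^{1/4}$ and $0<p\le\infty$, and assume*

$$R:=n^{(q+1)/p}\le\frac{\sqrt n}{\log^2n}.$$

*Consider a sequence of $q$-steps for $LO_n$ that begins at the above starting point and has all its iterates in $\mathcal N_p(\gamma)$. If it halves the gap, or reaches a point with $\|w/\mu_g-\mathbf 1\|\le\frac12$, then its length is*

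$$\Omega\Big(\frac{n^{1-(q+1)/p}}q\Big).$$

**Proof:** Put $\delta=1/(10q)$, so that $n^{-1/4}/10\le\delta\le0.1$. Join consecutive iterates by line segments. Stop this path at the first point where

- $|\log(u_1/u_1^0)|=\delta$ or $|\log(u_2/u_2^0)|=\delta$, or
- some single product equals $1$.

Up to and including that point we have $u_2\le3$, $u_1\le u_2/2$, and

$$\mu_g\ge\frac{m_1u_1+m_2u_2}n\ge e^{-\delta}\Big(1-\frac{\gamma(2J+4)}n\Big)\ge e^{-2\delta}. \tag{19}$$

In particular $\mu_g>\frac12$ and $u_1/\mu_g\le\gamma e^{3\delta}<\frac12$. So the path must stop before it reaches either goal.

Discard the rest of the path. A shortened $q$-step is again a $q$-step, so $N$ $q$-steps remain, each of which starts in $\mathcal N_p(\gamma)$. Lemma 5.1 applies to both blocks at every point of the remaining path. We show that $N=\Omega(\delta n/R)$. Since $R\ge1$, we may assume $N\le c_0\delta n$, where $c_0>0$ is a small constant chosen below.

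*Step 1: each step is short.* Along a segment, $t$ and $z$ are affine functions. By Lemma 5.1(b), $t$ cannot pass through three consecutive multiples of $5$ on one segment. So $|\Delta t|\le15$ in each block. By Lemma 5.1(a), $|\Delta\bar t|\le15+2\log n$ and $t,\bar t=\Omega(\sqrt n)$. Hence the relative changes of the copies satisfy

$$\zeta=\frac{\Delta t}t=\mathcal O\Big(\frac1{\sqrt n}\Big),\qquad \xi=\frac{\Delta\bar t}{\bar t}=\mathcal O\Big(\frac{\log n}{\sqrt n}\Big). \tag{20}$$

For the step with data $f,\beta$, put $\phi=f(u_1)/u_1$ and $\phi'=f(u_2)/u_2$. Since $f$ is nonincreasing and $u_1\le u_2/2$, we have $\phi'\le\phi/2$. By (5), $\xi+\zeta$ equals $\phi-\beta$ in the first block and $\phi'-\beta$ in the second. Subtracting and using (20) gives

$$\phi=\mathcal O\Big(\frac{\log n}{\sqrt n}\Big). \tag{21}$$

*Step 2: the total amount of centering is small.* Let $F$ and $B$ be the sums of $\phi$ and $\beta$ over the $N$ steps. Applying (8) to $u_2$ gives $-\delta\le F/2-B$, that is, $B\le F/2+\delta$.

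For the copies of the first block, (20) gives $|\xi|,|\zeta|\le\frac12$. Therefore

$$\log\frac{u_1^+}{u_1}\ge\xi+\zeta-\xi^2-\zeta^2\ge\phi-\beta-2(\phi-\beta)^2-3\zeta^2.$$

By (20), $2(\phi-\beta)^2\le0.01(\phi+\beta)$ for large $n$. Also, the terms $3\zeta^2$ add up to $\mathcal O(N/n)$, which is at most $\delta/2$ if $c_0$ is small enough. Summation gives

$$\delta\ge0.99F-1.01B-\tfrac\delta2\ge0.485F-1.51\,\delta.$$

Hence

$$F\le6\delta. \tag{22}$$

*Step 3: the single products gain little.* By (4) and (19), at the start of each step we have

$$w_i\ge\gamma n^{-2/p}e^{-2\delta}, \tag{23}$$

while $u_1\le\gamma e^\delta$. By the form of $f$, and because $e^{3\delta(q+1)/2}\le e^{0.3}<2$,

$$\frac{r_i}{w_i}\le\frac{f(w_i)}{w_i}\le\phi\,\max\Big\{1,\frac{u_1}{w_i}\Big\}^{\frac{q+1}2}\le2R\phi. \tag{24}$$

By (21) and the assumption on $R$, we have $2R\phi=\mathcal O(1/\log n)$.

Now consider a single product $w_i$, whose initial value is $\gamma$. By (8) and (24), a step that starts with $w_i<u_1$ ends with $w_i\le\gamma\exp(\delta+\mathcal O(1/\log n))$. Any other step increases $\log w_i$ by at most $\phi$. By (22), the final value of $w_i$ is at most

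$$\gamma\exp\big(7\delta+\mathcal O(1/\log n)\big)<1.$$

So the path was stopped because $|\log(u/u^0)|=\delta$ in one of the blocks. From now on we consider that block.

*Step 4: the gains must pay for the oscillation.* By Lemma 5.1(a), the initial and final values of $t$ differ by $\Omega(\delta\sqrt n)-2\log n$. The last step changes $t$ by at most $15$, and $\delta\sqrt n\ge n^{1/4}/10$. So during the first $N-1$ steps, $t$ passes through $K+1$ consecutive multiples of $5$, where $K=\Omega(\delta\sqrt n)$. By Lemma 5.1(b),

$$\sum|\Delta z|\ge K, \tag{25}$$

where the sums here and below run over these $N-1$ steps.

Apply (8) to the product $x_+s_+$. Since $0<s_+<2$, its relative slack change satisfies $|\zeta|\ge|\Delta z|/2$, and $|\Delta z|/2<1$. So the term subtracted in (8) is at least $(\Delta z)^2/16$. The product starts at $\gamma$ and satisfies (23) after $N-1$ steps. With (22) and (24) we obtain

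$$\frac1{16}\sum(\Delta z)^2\le2\delta+\frac2p\log n+12\,\delta R\le34\,\delta R.$$

The last inequality uses $\frac2p\log n=\frac{2\log R}{q+1}\le20\,\delta R$.

By (25) and the Cauchy-Schwarz inequality, $K^2\le544\,\delta RN$. Thus $N=\Omega(\delta n/R)$. □

The problem and the starting point do not depend on $p$, on $q$, or on the method. The starting point cannot be close to the central path, in view of Proposition 2.4.

The bound of Theorem 5.2 differs from the first term of Theorem 4.4 by the factor $n^{2/p}$. This factor is at most $e^2$ when $p\ge\log n$, which gives the answer to our question.

**Corollary 5.3** *Let $n$ be large and $q_n=\frac12\log n-2\log\log n-1$. Then*

$$T(n,\log n,q)=\Theta\Big(\frac{ne^{-q}}q\Big)\qquad\text{for }1\le q\le q_n,$$

*and $T(n,\log n,q)=\mathcal O(\sqrt n\log n)$ for $q\ge q_n$. Consequently, for a sequence of degrees $q=q(n)$, the ratio $T(n,\log n,q)/(\sqrt n\log n)$ is bounded if and only if $q_n-q(n)$ is bounded above.*

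**Proof:** For $p=\log n$ we have $R=e^{q+1}$. So the assumption on $R$ in Theorem 5.2 is exactly $q\le q_n$. In this range $q^2e^q\le\sqrt n$, so the first term in Theorem 4.4 dominates. This proves the first claim. The second follows because $T$ is nonincreasing in $q$ and $ne^{-q_n}/q_n=\Theta(\sqrt n\log n)$. The last claim follows from the first two and the identity

$$\frac{ne^{-q}/q}{\sqrt n\log n}=e^{1+q_n-q}\,\frac{\log n}q. \qquad\square$$

**Corollary 5.4** *For large $n$ and $1\le q\le n^{1/4}$ we have $T(n,\infty,q)=\Theta(n/q)$.*

**Proof:** Apply Theorems 4.4 and 5.2 with $p=\infty$, and note that $q\sqrt n\le n/q$. □

**Remark 5.5** By (4),

$$\mathcal N_\infty(\gamma)\subseteq\mathcal N_{\log n}(\gamma)\subseteq\mathcal N_\infty(e^{-2}\gamma).$$

Yet for $q=q_n$ the worst-case cost of halving the gap is $\Theta(\sqrt n\log n)$ in the middle set and $\Theta(n/\log n)$ in each of the outer sets. The reason is that the starting point also ranges over the neighborhood. In an infinity neighborhood, half of the products can start at the lowest permitted level. In the SR neighborhood, a single product may fall about a factor $e^2$ below the lowest level that half of the products can occupy. A direction of degree $q$ pushes that product about $e^{q-1}$ times harder than the others.

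## 6 Conclusion

For the SR neighborhood of [11] and degrees up to $q_n=\frac12\log n-2\log\log n-1$, we have determined the worst-case number of $q$-steps needed to halve the duality gap. It is $\Theta(ne^{-q}/q)$. An explicit corrector attains this bound, and no choice of targets, step sizes or combinations of these directions can improve it while the iterates stay in the neighborhood.

Three questions remain open. For $q>q_n$ we proved the upper bound $\mathcal O(\sqrt n\log n)$ but no lower bound. For fixed $p$, our upper and lower exponents differ by $2/p$. Finally, Theorem 5.2 does not cover unequal primal and dual step sizes, higher-order corrections, or directions outside Definition 2.1 such as those of [1].
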